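\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\LL}{\mathbb{L}_2}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bB}{\bar{\mathbb{B}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}
\title{On spaces that can be maxispaces of nonparametric tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study signal detection in Gaussian white noise for alternatives at $\LL$-distance $n^{-r}$ from the hypothesis, $0<r<1/2$. Ermakov defined maxispaces of tests through the tails of an orthogonal expansion, and showed that quadratic tests have the maxispace $\B^s_{2\infty}$, $s=r/(2-4r)$. We prove that, for arbitrary tests, a maxispace on which the tail projections are uniformly bounded is contained in the space $\B^s_{2\infty}$ built on the same basis. This is so although larger balls can be tested at the same rate.

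We also find all Besov sequence spaces that are maxispaces of some, possibly randomized, tests, the tails being taken in the defining basis. The space $\B^\tau_{pq}$ is one of them if and only if $q=\infty$ and $r\le r_*$. Here $r_*=\tau/(2\tau+1-1/p)$ if $p$ is an even integer, and $r_*=(\tau-(1/p-1/2)_+)/(2\tau+1)$ otherwise.

Finally we replace tails with shifts. If tests have a largest shift invariant space of consistency and it contains $\B^s_{2\infty}$, then for $r>1/3$ it contains no nonconstant step function.
\end{abstract}

\noindent{\it AMS subject classifications:} 62G10, 62G20.

\noindent{\it Keywords:} maxisets, Besov spaces, consistency, signal detection, lower bounds.

\section{Introduction}

Suppose that we observe the process
\begin{equation}\label{model}
dY_n(t)=f(t)\,dt+n^{-1/2}\,dw(t),\qquad t\in[0,1],
\end{equation}
where $w$ is a Wiener process and $f$ is an unknown real function in $\LL=\LL(0,1)$, with norm $\|f\|$. The hypothesis $f=0$ is tested against alternatives with $\|f\|\asymp n^{-r}$. Throughout, $0<r<1/2$ and
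\begin{equation}\label{rs}
s=\frac{r}{2-4r},\qquad\text{so that}\qquad \frac sr=2s+\frac12 .
\end{equation}

Ermakov \cite{er17} asked for the largest Banach space on whose balls given tests are consistent at this rate. He called it the maxispace, and its balls maxisets. ``Largest'' means that each function outside the space has a subsequence of tails which the tests fail to detect. For quadratic forms of empirical Fourier coefficients and for kernel tests he obtained the Besov space $\B^s_{2\infty}$, and he obtained the same space for $\chi^2$-tests on a density. The theory was developed further in \cite{er1} and, for the Kolmogorov test and uniform distance, in \cite{er2}. Autin, Clausel, Freyermuth and Marteau \cite{au} described, for two quadratic tests, the related set of signals all of whose tails are detected.

These papers start from a test and compute its maxiset. We ask which spaces can occur for any tests at all. There is good reason to expect larger spaces than $\B^s_{2\infty}$. In estimation, thresholding leads to weak Besov spaces \cite{co,kp}. In testing, Lepski and Spokoiny \cite{ls} showed that nonquadratic tests attain faster rates than quadratic ones on Besov balls with $p<2$. Ermakov also found it strange that his maxispaces may contain no step functions, although the tests detect such functions well \cite[Section 6]{er17}.

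We obtain three results for the model (\ref{model}).
\begin{itemize}
\item If the tail projections are uniformly bounded on a maxispace, it is contained in the space $\B^s_{2\infty}$ built on the same basis, whatever the tests (Theorem \ref{t1}).
\item We determine all Besov sequence spaces that are maxispaces for tails in their own basis, and all rates at which they are (Theorem \ref{t2}). The answer depends on whether $p$ is an even integer. Only for $p=2$ does it reach the minimax rate.
\item A similar obstruction holds for a definition that uses no basis. Suppose that tests have a largest shift invariant space of consistency, and that it contains $\B^s_{2\infty}$. For $r>1/3$ this space contains no nonconstant step function. If it is stable under changes of signs of Meyer wavelet coefficients, it equals $\B^s_{2\infty}$ (Theorem \ref{t3} and Corollary \ref{c3}).
\end{itemize}
The lower bounds assume nothing about the tests.

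These are not minimax lower bounds. Section 3 gives a space whose balls are all consistent for one simple sequence of tests, but which lies in no maxispace. The proofs show instead that tests always detect more than they were designed for. If $f$ is too rough, its tails are large and are therefore examined at small $n$. For such $n$ a suitable perturbation $h$ has almost no effect on the power, so $f+h$ belongs to the maxispace together with $f$. Then $h$ belongs to it as well, although its tails are not detected.

That a test is insensitive to most directions is a classical fact; see Ingster and Suslina \cite{is}, Janssen \cite{ja}, and Kock and Preinerstorfer \cite{ko}. We need one direction to which the test is insensitive at all alternatives in an $\LL$-ball at once. We find it by Gaussian smoothing and the entropy inequality, a device from the PAC-Bayesian literature \cite{ac}. Moment matching and the special role of even $p$ come from the work of Lepski, Nemirovski and Spokoiny \cite{lns} on estimation of $\mathbb L_p$-norms; see also Cai and Low \cite{cl} and, for tolerant testing, Kania, Manole, Wasserman and Balakrishnan \cite{ka}.

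Section 2 contains the definitions. The results are stated in sections 3, 4 and 5 and proved in section 6.

The letters $c$ and $C$ denote positive constants that may change from line to line, and $[a]$ is the integer part of $a$. Let $\phi_k$, $k\ge1$, be an orthonormal basis of $\LL$. For $f=\sum_k\theta_k\phi_k$ put
$$
y_k=\int_0^1\phi_k\,dY_n,\qquad Q_if=\sum_{k>i}\theta_k\phi_k,\quad i\ge0 .
$$
The functions $Q_if$ are the tails of $f$. Let
$$
\bB^s_{2\infty}(P_0)=\Bigl\{f:\ \sup_{i\ge0}\,(i+1)^{2s}\|Q_if\|^2\le P_0\Bigr\},\qquad
\bB^s_{2\infty}=\bigcup_{P_0>0}\bB^s_{2\infty}(P_0).
$$
We call the indices $2^j<k\le2^{j+1}$ block $j$. For $1\le p,q\le\infty$ and $\tau>(1/p-1/2)_+$ put
$$
b_j(f)=2^{j(\tau+1/2-1/p)}\Bigl(\sum_{2^j<k\le2^{j+1}}|\theta_k|^p\Bigr)^{1/p},\qquad j\ge0,
$$
with the maximum for $p=\infty$. The space $\bB^\tau_{pq}$ has the norm $|\theta_1|+\|(b_j(f))_j\|_{\ell_q}$. For $p=2$, $q=\infty$ the two definitions give the same space. The usual periodic Besov spaces are denoted $\B^\tau_{pq}$. They coincide with $\bB^\tau_{pq}$ for the periodized Meyer basis \cite{me}, and $\B^s_{2\infty}=\bB^s_{2\infty}$ for the trigonometric basis too.

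\section{Main definitions}

\subsection{Definition of consistency}

Let $K_n$ be a sequence of tests, possibly randomized, with type I and type II error probabilities $\alpha(K_n)$ and $\beta(K_n,f)$. Put
$$
\pi_n(f)=1-\alpha(K_n)-\beta(K_n,f).
$$
We call a set $S\subset\LL$ {\it consistent} if, for all $0<c<C$,
\begin{equation}\label{cons}
\liminf_{n\to\infty}\ \inf\{\pi_n(f):\ f\in S,\ cn^{-r}\le\|f\|\le Cn^{-r}\}>0 .
\end{equation}
The infimum of the empty set is taken to be $1$. In particular, finite sets are consistent.

\subsection{Definition of maxispaces}

All Banach spaces below are continuously embedded in $\LL$. By the closed graph theorem, an inclusion between two of them is continuous.

A Banach space $\Im$ is a {\it maxispace} of the tests $K_n$, for the basis $\phi_k$, if
\begin{itemize}
\item[\sl i.] every ball $\{f:\|f\|_\Im\le\gamma\}$ is consistent;
\item[\sl ii.] for every $f\in\LL\setminus\Im$ the set $\{Q_if:\ i\ge0\}$ is not consistent.
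\end{itemize}
By {\sl ii}, a maxispace contains all $\phi_k$.

This is the definition of \cite[Section 2.2]{er17}, with {\sl i} in the form given in \cite[Section 2.4]{er1}, apart from two points. First, Ermakov's tails are projections orthogonal to subspaces that he constructs from the unit ball of $\Im$. We allow any basis, which covers the one obtained by orthogonalizing his vectors. Second, his conditions refer to all tests generated by given statistics, and ours to one sequence of tests. Both changes make the lower bound of section 3 stronger.

A different definition, based on orthosymmetric hulls, is given in \cite[Section 2.3]{er1}. Our results do not concern it.

\subsection{Definition of invariant maxispaces}

We now identify $[0,1)$ with the circle and put $\hat f(k)=\int_0^1f(t)e^{-2\pi ikt}dt$. Let $\mathcal M$ be the set of real signed measures on the circle with total variation at most $1$. The convolutions $f*\mu$, $\mu\in\mathcal M$, form the closed convex symmetric hull of the shifts of $f$.

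A Banach space $\Im$ is an {\it invariant maxispace} of the tests $K_n$ if its unit ball is stable under convolution with every $\mu\in\mathcal M$, condition {\sl i} holds, and
\begin{itemize}
\item[\sl ii$'$.] for every $f\in\LL\setminus\Im$ the set $\{f*\mu:\ \mu\in\mathcal M\}$ is not consistent.
\end{itemize}
Such a space is largest in the literal sense: it contains every consistent set that is closed, convex, symmetric and shift invariant.

\section{Maxispaces of arbitrary tests}

\begin{thm}\label{t1}
Let $\Im$ be a maxispace of some sequence of tests for the basis $\phi_k$. If $f\in\Im$ and $\sup_i\|Q_if\|_\Im<\infty$, then $f\in\bB^s_{2\infty}$. In particular, if the operators $Q_i$ are uniformly bounded on $\Im$, then each ball of $\Im$ lies in some $\bB^s_{2\infty}(P_0)$.
\end{thm}

The bound is attained by the quadratic tests of \cite[Section 4]{er17}. The next statement needs no assumption on the maxispace. A set is orthosymmetric if it is stable under all changes of signs of the coefficients $\theta_k$.

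\begin{cor}\label{c1}
Let a Banach space $\Xi$ have an orthosymmetric unit ball, and let $\Xi\not\subset\bB^s_{2\infty}$. Then no sequence of tests has a maxispace, for the same basis, that contains $\Xi$.
\end{cor}

Indeed, the tails of $f\in\Xi$ are bounded in $\Xi$, and hence in any Banach space containing $\Xi$.

\medskip
\noindent{\sl Example.} Let $1/3<r<3/8$, so that $s>1/2$. Take the Meyer basis and $\Xi=\B^s_{2\infty}+\B^1_{1\infty}$. This space contains all step functions, so it is larger than $\B^s_{2\infty}$. By Corollary \ref{c1} it lies in no maxispace for this basis. By Corollary \ref{c3} below it lies in no invariant maxispace.

Nevertheless all its balls are consistent for the following tests. Draw an integer $M\ge1$ with probabilities $2^{-M}$ and put $D=[2^Mn^{2-4r}]$. Reject if the $\chi^2$-test of level $\alpha$ based on $y_1,\dots,y_D$ rejects, or if $\max_{k\le n}|y_k|>2(n^{-1}\log n)^{1/2}$. The type I error is $\alpha+o(1)$.

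To see this, put $\lambda=3(n^{-1}\log n)^{1/2}$. If $|\theta_k|>\lambda$ for some $k\le n$, the power tends to $1$. Otherwise write $\theta_k=\theta_{1k}+\theta_{2k}$ according to the two summands of $\Xi$. Then $\theta_k^2\le2\theta_{1k}^2+2\lambda|\theta_{2k}|$ for $k\le n$. On a fixed ball of $\Xi$ this gives
$$
\|Q_Df\|^2\le C(D^{-2s}+\lambda D^{-1/2}+n^{-1})\le (C2^{-2sM}+o(1))\,n^{-2r},
$$
because $r<3/8$. If $\|f\|\ge cn^{-r}$, then for a large fixed $M$ the noncentrality parameter of the $\chi^2$-statistic is at least $c'\sqrt D$. For this $M$ the power of the $\chi^2$-test stays above $\alpha+c''$, and for the other $M$ it is at least $\alpha$.

\section{Besov spaces that are maxispaces}

Put $\tau'=\tau-(1/p-1/2)_+$ and
$$
\nu=\begin{cases}2\tau+1-1/p,& p\in\{2,4,6,\dots\},\\ 2\tau+1,&\text{for all other } p\in[1,\infty].\end{cases}
$$

\begin{thm}\label{t2}
Let $1\le p,q\le\infty$ and $\tau'>0$, and let tails be taken in the basis that defines $\bB^\tau_{pq}$. There is a sequence of tests with the maxispace $\bB^\tau_{pq}$ if and only if
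$$
q=\infty\qquad\text{and}\qquad r\le r_*:=\tau'/\nu .
$$
In this case there are randomized statistics $T_n$ which generate such tests at every level $0<\alpha<1$.
\end{thm}

Since $\bB^\tau_{p\infty}\subset\bB^{\tau'}_{2\infty}$, quadratic tests are consistent on the balls of $\bB^\tau_{p\infty}$ for $r=\tau'/(2\tau'+1/2)$. For $p=2$ this is $r_*$, and it is the minimax exponent \cite{is}. For $p\ne2$ it is strictly greater than $r_*$. So a Besov space with $p\ne2$ is a maxispace only at rates that are polynomially slower than its minimax rate.

The proof explains the value of $r_*$. A tail that contains block $j$ can have norm of order $2^{-j\tau'}$, and it is then examined at $n\asymp2^{j\tau'/r}$. At this $n$ the tests must be able to tell bounded values of $b_j(f)$ from large ones. This requires $n\ge2^{j(\nu-o(1))}$.

\section{Invariant maxispaces}

Let $V_N$ be the de la Vall\'ee Poussin kernel. Its $\mathbb L_1$-norm is at most $3$, $\hat V_N(k)=1$ for $|k|\le N$, and $\hat V_N(k)=0$ for $|k|\ge2N$.

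For the quadratic tests of \cite[Section 4]{er1} in the trigonometric basis, the invariant maxispace is $\B^s_{2\infty}$. Condition {\sl i} is part of \cite[Theorem 4.4]{er1}. If $f\notin\B^s_{2\infty}$, the functions $u_N=f*(V_{4N}-V_N)/6$ satisfy $N^s\|u_N\|\to\infty$ along a subsequence. They have no frequencies below $N$, and $n^{2-4r}=o(N)$ for $n\asymp\|u_N\|^{-1/r}$. Alternatives with no frequencies of order $O(n^{2-4r})$ are inconsistent for these tests \cite[Theorem 4.2]{er1}, so {\sl ii$'$} holds.

The next theorem limits any enlargement of this space by other tests.

\begin{thm}\label{t3}
Let $\Im$ be an invariant maxispace of some sequence of tests, and let $\B^s_{2\infty}\subset\Im$. Then, for every $f\in\Im$,
\begin{equation}\label{dens}
\lim_{B\to\infty}\ \limsup_{N\to\infty}\ \frac1N\,\#\bigl\{k:\ N<k\le2N,\ |\hat f(k)|\ge BN^{-s-1/2}\bigr\}=0 .
\end{equation}
\end{thm}

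\begin{cor}\label{c3}
Under the assumptions of Theorem \ref{t3} the following statements hold.
\begin{itemize}
\item[(a)] $\Im$ contains a nonconstant step function if and only if $r\le1/3$.
\item[(b)] If $f$ remains in $\Im$ after every change of signs of its Meyer wavelet coefficients, then $f\in\B^s_{2\infty}$. In particular, if $\Im$ is stable under such changes, then $\Im=\B^s_{2\infty}$.
\end{itemize}
\end{cor}

Thus, in the model (\ref{model}), the absence of step functions cannot be repaired by passing to other tests with a larger invariant maxispace. We do not know the analogue of Theorem \ref{t2} for invariant maxispaces.

\section{Proof of Theorems}

\subsection{Invisible functions}

Fix an arbitrary sequence of tests. Denote by $\pi_n'(v;z)$ the derivative of $\pi_n(v+tz)$ at $t=0$. By the Cameron--Martin formula it is linear in $z$, and
\begin{equation}\label{lip}
|\pi_n'(v;z)|\le\sqrt n\,\|z\|,\qquad |\pi_n(v+z)-\pi_n(v)|\le\sqrt n\,\|z\| .
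\end{equation}
We call $z$ {\it $N$-invisible} if $\|z\|\le N^{-s}$ and
\begin{equation}\label{inv}
|\pi_n'(v;z)|\le2nN^{-s-1/2}\|v\|+3N^{-1/8}\qquad\text{for all } v\in\LL,\ n\le N^{s/r}.
\end{equation}

\begin{lemma}\label{l1}
There is $N_0$ such that the following holds for all $N\ge N_0$.
\begin{itemize}
\item[(a)] For some signs $\epsilon_k$, all tails of $z=N^{-s-1/2}\sum_{N<k\le2N}\epsilon_k\phi_k$ are $N$-invisible.
\item[(b)] Let $\Lambda$ be a set of integers in $(N,2N]$. There are signs $\epsilon_k$ such that, for
$$z(t)=N^{-s-1/2}\sum_{k\in\Lambda}\epsilon_k\sqrt2\cos2\pi kt,$$
all functions $z*\mu$, $\mu\in\mathcal M$, are $N$-invisible.
\end{itemize}
\end{lemma}

\begin{proof}
We identify functions with their coefficient sequences. For the signal $v$, the sequence $(\sqrt n\,y_k)$ has the law of $\sqrt n\,v+\xi'+\xi''$, where $\xi'$ and $\xi''$ are independent and have i.i.d.\ $N(0,1/2)$ coordinates. Let $\mathbf N$ be their common law. Regard $K_n$ as a function of this sequence with values in $[0,1]$, and put
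$$
G(x)=2\,\E\bigl[(K_n(x+\xi'')-1/2)\,\xi''\bigr],\qquad x\in\mathbb R^\infty .
$$
By Bessel's inequality $\|G(x)\|\le1$. By the Cameron--Martin formula, $\langle G(x),z\rangle$ is the derivative of $\E K_n(x+tz+\xi'')$ at $t=0$. Hence
\begin{equation}\label{der}
\pi_n'(v;z)=\sqrt n\ \E\,\langle G(\sqrt n\,v+\xi'),z\rangle .
\end{equation}

In both (a) and (b), $z=N^{-s-1/2}\sum_k\epsilon_ku_k$ with at most $N$ orthonormal functions $u_k$, so $\|z\|\le N^{-s}$. Let the signs be independent and uniform. Fix $n$ and a linear contraction $A$ of $\LL$, and put $Z(x)=\sum_k\epsilon_k\langle G(x),Au_k\rangle$. For each $x$ the squared coefficients of this Rademacher sum add up to at most $1$. Therefore $\E\exp\{Z^2(x)/4\}\le\sqrt2$. By Fubini's theorem and Markov's inequality,
\begin{equation}\label{good}
\log\int\exp\{Z^2(x)/4\}\,\mathbf N(dx)\le N^{1/4}
\end{equation}
with probability at least $1-\sqrt2\exp\{-N^{1/4}\}$.

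For a probability measure $\mathbf Q$ and a bounded function $F$, the entropy inequality states that $\int F\,d\mathbf Q\le \mathrm{KL}(\mathbf Q,\mathbf N)+\log\int e^F\,d\mathbf N$. The law $\mathbf Q$ of $\sqrt n\,v+\xi'$ has $\mathrm{KL}(\mathbf Q,\mathbf N)=n\|v\|^2$. So, for signs satisfying (\ref{good}),
$$
\E Z^2(\sqrt n\,v+\xi')\le4(n\|v\|^2+N^{1/4})\qquad\text{for all }v\in\LL,
$$
where the expectation is over $\xi'$. If $n\le N^{s/r}$, then $\sqrt n\le N^{s+1/4}$ by (\ref{rs}), and (\ref{der}) gives
\begin{equation}\label{two}
|\pi_n'(v;Az)|\le2\sqrt n\,N^{-s-1/2}(n\|v\|^2+N^{1/4})^{1/2}\le2nN^{-s-1/2}\|v\|+2N^{-1/8}.
\end{equation}
For large $N$ a union bound provides signs for which (\ref{two}) holds for all $n\le N^{s/r}$ and for all $A$ in any prescribed family of at most $N^2$ contractions.

For (a) take the family $Q_i$, $0\le i<2N$. The remaining tails vanish.

For (b) take the shifts by multiples of $N^{-2}$. Any shift of $z$ is within $4\pi N^{-1}\|z\|$ of one of these. By (\ref{lip}) this adds at most $4\pi N^{-3/4}\le N^{-1/8}$ to the bound (\ref{two}). So all shifts of $z$ satisfy (\ref{inv}). Since $\pi_n'(v;\cdot)$ is a bounded linear functional, so do all $z*\mu$.
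\end{proof}

\begin{lemma}\label{l2}
Let $\lambda_l\ge l$, $B_l=2^{l+1}\lambda_l$ and $N_l\ge B_l^8$ for $l\ge1$.
\begin{itemize}
\item[(a)] Let $S$ be a consistent set. Let $S'$ be the set of all functions $u+\sum_{l\in I}\lambda_lz_l$, where $u\in S$, $I$ is a set of indices and, for each $l\in I$, the function $z_l$ is $N_l$-invisible and $\|u\|\ge B_lN_l^{-s}$. Then $S'$ is consistent.
\item[(b)] Let $z_l$ be $N_l$-invisible, with $\|z_l\|\ge cN_l^{-s}$ for all $l$. Put $n_l=[(N_l^s/l)^{1/r}]$. Then $n_l\to\infty$, $\|lz_l\|\asymp n_l^{-r}$ and $\pi_{n_l}(lz_l)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $h=\sum_{l\in I}\lambda_lz_l$. Then $\|h\|\le\|u\|\sum_l\lambda_l/B_l\le\|u\|/2$. Suppose that $cn^{-r}\le\|u+h\|\le Cn^{-r}$. Then $\frac23cn^{-r}\le\|u\|\le2Cn^{-r}$, and therefore
$$
B_lN_l^{-s}\le2Cn^{-r},\qquad l\in I .
$$
It follows that all $l\in I$ exceed a number $l(n)\to\infty$ which does not depend on the element of $S'$. So for large $n$ and $l\in I$ we have $n^rN_l^{-s}\le2C/B_l\le1$, and (\ref{inv}) applies. On the segment from $u$ to $u+h$ we have $\|v\|\le2Cn^{-r}$. By (\ref{rs}) and the inequality $(1-r)/r>1$,
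$$
nN_l^{-s-1/2}\|v\|\le2C(n^rN_l^{-s})^{(1-r)/r}\le4C^2/B_l .
$$
Integrating the derivative along the segment, we get
$$
|\pi_n(u+h)-\pi_n(u)|\le\sum_{l\in I}\lambda_l\,\frac{8C^2+3}{B_l}\le(8C^2+3)\,2^{-l(n)}\to0 .
$$
Since $S$ is consistent, (a) follows.

(b) The first two statements hold because $N_l\ge2^{8l}$. Integrating (\ref{inv}) from $0$ to $lz_l$ gives
$$
|\pi_{n_l}(lz_l)|\le2l^2n_lN_l^{-2s-1/2}+3lN_l^{-1/8}\le2l^{2-1/r}+3l2^{-l}.
$$
This tends to zero since $r<1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Let $f$ have tails bounded in $\Im$, and suppose that $f\notin\bB^s_{2\infty}$. Then $\limsup_N N^s\|Q_{2N}f\|=\infty$.

We define functions $h_l$ by induction. Given $h_1,\dots,h_{l-1}$, put
$$
\Gamma_l=1+\|h_1+\dots+h_{l-1}\|_\Im,\qquad \lambda_l=l\,\Gamma_l,\qquad B_l=2^{l+1}\lambda_l .
$$
Choose $N_l\ge\max\{B_l^8,2N_{l-1}\}$ such that
\begin{equation}\label{ch}
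\|Q_{2N_l}f\|\ge B_lN_l^{-s},\qquad \lambda_lN_l^{-s}\le2^{-l}N_{l-1}^{-s-1/4}.
\end{equation}
Take $z_l$ from Lemma \ref{l1}(a) with $N=N_l$, and put $h_l=\lambda_lz_l$. This is a finite combination of the $\phi_k$, so $h_l\in\Im$. By (\ref{ch}) the series $h=\sum_lh_l$ converges in $\LL$.

We have
$$
Q_i(f+h)=Q_if+\sum_{l:\,2N_l>i}\lambda_lQ_iz_l,
$$
and $\|Q_if\|\ge B_lN_l^{-s}$ for each $l$ in this sum. The tails of $f$ form a consistent set by {\sl i}. By Lemma \ref{l2}(a), so do the tails of $f+h$. Now {\sl ii} gives $f+h\in\Im$, and hence $h\in\Im$.

The functions $u_l=\Gamma_l^{-1}\sum_{k\ge l}h_k$ satisfy $\|u_l\|_\Im\le\|h\|_\Im+1$. Take $n_l$ from Lemma \ref{l2}(b). Since $\sqrt{n_l}\le N_l^{s+1/4}$, (\ref{ch}) gives $\sqrt{n_l}\,\|u_l-lz_l\|\le2^{-l}$. By (\ref{lip}) and Lemma \ref{l2}(b), $\|u_l\|\asymp n_l^{-r}$ and $\pi_{n_l}(u_l)\to0$. This contradicts {\sl i}.

If the $Q_i$ are uniformly bounded on $\Im$, we get $\Im\subset\bB^s_{2\infty}$. This inclusion is continuous, which proves the statement on balls. \qed

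\subsection{Proof of Theorem \ref{t2}}

We begin with two lemmas.

\begin{lemma}\label{l3}
Let $1\le p<\infty$, let $d\ge2$ be an integer, and let $p\notin\{2,4,\dots,2d-2\}$. For every $\varepsilon>0$ there are symmetric random variables $\eta,\eta'$, with finitely many values and with equal moments of all orders less than $2d$, such that $\E|\eta|^p>\varepsilon^{-p}$ and $\E|\eta'|^p<\varepsilon^p$.
\end{lemma}

\begin{proof}
For $R>1$ and $0\le i\le d$ put $w_i=\prod_{k\ne i}(R^i-R^k)^{-1}$, where $k$ runs over $0,\dots,d$. These are the weights of a divided difference of order $d$. So the signed measure with masses $w_i$ at the points $R^i$ annihilates polynomials of degree less than $d$. Normalize its positive and negative parts, and take them as the laws of the squares of two symmetric variables. These variables have equal moments of all orders less than $2d$.

Up to a common factor, their $p$-th absolute moments are the sums of $|w_i|R^{ip/2}$ over $w_i>0$ and over $w_i<0$. As $R\to\infty$,
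$$
|w_i|\,R^{ip/2}\sim R^{-d(d+1)/2}R^{\varphi(i)/2},\qquad \varphi(i)=i(p+1-i).
$$
The differences $\varphi(i+1)-\varphi(i)=p-2i$, $0\le i<d$, decrease and do not vanish. So $\varphi$ has a unique maximum on $\{0,\dots,d\}$, and one of the two sums dominates the other. It remains to take $R$ large and to multiply both variables by a suitable constant.
\end{proof}

\begin{lemma}\label{l4}
Let $X,X'$ be symmetric random variables with finitely many values in $[-a,a]$, $a\le1/2$, and with equal moments of all orders less than $L$, where $L\ge2$. Let $X_k,X_k'$ be independent copies of them, and put
$$
h=m^{-1/2}\sum_{N<k\le2N}X_k\phi_k,\qquad h'=m^{-1/2}\sum_{N<k\le2N}X'_k\phi_k .
$$
Then, for any $f\in\LL$, $i\ge0$, $n\le m$ and $t>0$,
$$
\PP\Bigl(|\pi_n(Q_i(f+h))-\pi_n(Q_i(f+h'))|>2t+\sqrt{2N}\,a^L\Bigr)\le4\exp\{-t^2/(4a^2)\}.
$$
\end{lemma}

\begin{proof}
For $x\in\mathbb R^N$ let $\Psi(x)$ be the power of $K_n$ at $Q_i(f+m^{-1/2}\sum_kx_k\phi_k)$. The observations $\sqrt n\,y_k$ that depend on $x$ can be represented as
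$$
\sqrt n\,\theta_k+(n/m)^{1/2}(x_k+\xi_k)+(1-n/m)^{1/2}\zeta_k
$$
with independent standard normal $\xi_k,\zeta_k$. Hence $\Psi(x)=\E K(x+\xi)$ for some $K:\mathbb R^N\to[0,1]$.

{\sl Means.} Let $H_j$ be the Hermite polynomials, with $\E H_j^2(\xi_1)=j!$. Relative to the standard normal law, $X+\xi_1$ has the density $\E e^{Xy-X^2/2}=\sum_j\E X^j\,H_j(y)/j!$, and similarly for $X'$. By Jensen's inequality both densities are at least $e^{-a^2/2}$. So the $\chi^2$-divergence of the two laws is at most
$$
e^{a^2/2}\sum_{j\ge L}(2a^j)^2/j!\le4a^{2L}.
$$
The Kullback--Leibler divergence of the $N$-fold products is then at most $4Na^{2L}$. By Pinsker's inequality the means of $\Psi((X_k))$ and $\Psi((X'_k))$ differ by at most $\sqrt{2N}\,a^L$.

{\sl Concentration.} Let $e_k$ be the coordinate vectors and let $|t_k|\le2a$. Then
$$
\Psi(x+t_ke_k)-\Psi(x)=\E\bigl[(K(x+\xi)-1/2)(e^{t_k\xi_k-t_k^2/2}-1)\bigr].
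$$
The second factors are orthogonal, with second moments $e^{t_k^2}-1\le8a^2$. Bessel's inequality gives
$$
\sum_k(\Psi(x+t_ke_k)-\Psi(x))^2\le2a^2 .
$$
We use the following result \cite[Theorem 6.7]{blm}. Let $Z$ be a function of independent variables, let $Z_k$ be its infimum over the $k$-th variable, and let $\sum_k(Z-Z_k)^2\le v$. Then $\PP(Z-\E Z>t)\le e^{-t^2/(2v)}$. Applying it with $v=2a^2$ to $\pm\Psi((X_k))$ and $\pm\Psi((X'_k))$ completes the proof.
\end{proof}

\noindent{\sl Necessity of $q=\infty$.} Let $\Im=\bB^\tau_{pq}$ be a maxispace. Take $j_1<j_2<\dots$, and let $g_l$ be a multiple of one basis function of block $j_l$, with $b_{j_l}(g_l)=1$. Since $\|g_l\|\le2^{-j_l\tau'}$, we can choose $j_l$ so that
$$
\Bigl\|\sum_{k>l}g_k\Bigr\|=o\bigl(\|g_l\|^{1/(2r)}\bigr).
$$
The tails of $g=\sum_lg_l$ are the functions $\sum_{k\ge l}g_k$. If such a tail has norm of order $n^{-r}$, it differs from $g_l$ by $o(n^{-1/2})$. The functions $g_l$ lie in the unit ball of $\Im$. By {\sl i} and (\ref{lip}) the tails of $g$ form a consistent set. So $g\in\Im$, which forces $q=\infty$.

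\medskip
\noindent{\sl Necessity of $r\le r_*$.} Let $\Im=\bB^\tau_{p\infty}$ be a maxispace. For $p=2$, Theorem \ref{t1} gives $s\le\tau$, that is, $r\le r_*$. Let $p\ne2$ and suppose that $r>r_*$.

Define $f$ by $\theta_1=0$ and $b_j(f)=1$ for all $j$. In each block we take a single nonzero coefficient if $p<2$, and equal coefficients if $p>2$. Then block $j$ of $f$ has $\LL$-norm $2^{-j\tau'}$. For $N=2^j$ put
$$
\rho=\|Q_{2N}f\|=c_0N^{-\tau'}.
$$
Fix $0<\varepsilon<\min\{1,c_0/4\}$ and put $m=(\varepsilon\rho)^{-1/r}$. We claim that for all large $j$ there are functions $h,h'$, with coefficients in block $j$ only, such that
\begin{equation}\label{A}
b_j(h)\ge1/\varepsilon,\qquad b_j(h')\le1,\qquad \max\{\|h\|,\|h'\|\}\le\rho/4,
\end{equation}
\begin{equation}\label{Bb}
|\pi_n(Q_i(f+h))-\pi_n(Q_i(f+h'))|\le\varepsilon\qquad\text{for all } i<2N,\ n\le m .
\end{equation}

For $p=\infty$ take $h=\varepsilon^{-1}N^{-\tau-1/2}\phi_{2N}$ and $h'=0$. Then (\ref{A}) holds for large $j$. Also $m\|h\|^2\asymp N^{\tau/r-2\tau-1}\to0$, so (\ref{Bb}) follows from (\ref{lip}).

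Let $p<\infty$. Put $d=p/2$ if $p$ is even, and otherwise take $d\ge2$ sufficiently large. Since $\tau'/r<\nu$, in both cases
\begin{equation}\label{gap}
\tau'/r-2\tau-1<-1/(2d).
\end{equation}
Take independent copies $\eta_k,\eta_k'$ of the variables of Lemma \ref{l3}, and put
$$
h=N^{-\tau-1/2}\sum_{N<k\le2N}\eta_k\phi_k,\qquad h'=N^{-\tau-1/2}\sum_{N<k\le2N}\eta'_k\phi_k .
$$
By the law of large numbers, $b_j^p(h)\to\E|\eta|^p$ and $b_j^p(h')\to\E|\eta'|^p$ in probability. Also $N^{2\tau}\|h\|^2$ and $N^{2\tau}\|h'\|^2$ both tend to $\E\eta^2=\E\eta'^2$. If $p<2$, then $N^{-\tau}=o(\rho)$. If $p>2$, then $\tau'=\tau$ and $\E\eta'^2<\varepsilon^2<(c_0/4)^2$. So (\ref{A}) holds with probability tending to $1$.

Apply Lemma \ref{l4} with $L=2d$, $t=\varepsilon/3$, $X=m^{1/2}N^{-\tau-1/2}\eta$ and $X'=m^{1/2}N^{-\tau-1/2}\eta'$. By (\ref{gap}),
$$
a^2\asymp N^{\tau'/r-2\tau-1}=o(N^{-1/(2d)}),
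$$
and hence $\sqrt{2N}\,a^{L}\to0$. For each pair $(i,n)$ the inequality in (\ref{Bb}) fails with probability at most $4\exp\{-cN^{1/(2d)}\}$. The number of pairs is polynomial in $N$. This proves the claim.

Now take $\varepsilon_l\downarrow0$, and apply the claim with $\varepsilon_l$ in blocks $j_1<j_2<\dots$. Denote the resulting objects by $N_l,\rho_l,m_l,h_l,h_l'$. We choose $j_l$ growing so fast that
\begin{equation}\label{lac}
\sum_{k>l}\rho_k\le\min\{\rho_l,\ \varepsilon_lm_l^{-1/2}\}.
\end{equation}
The function $g=f+\sum_lh_l$ is not in $\Im$, since $b_{j_l}(g)\ge1/\varepsilon_l-1$. We show that its tails form a consistent set.

Given $i$, let $l$ be the smallest index with $i<2N_l$. Then
$$
Q_ig=Q_i(f+h_l)+\sum_{k>l}h_k .
$$
The function $u=Q_i(f+h_l')$ satisfies $\|u\|_\Im\le2$. We have $\|Q_if\|\ge\rho_l$. By (\ref{A}) and (\ref{lac}), both $\|Q_ig\|$ and $\|u\|$ lie between $\frac12\|Q_if\|$ and $\frac32\|Q_if\|$.

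Suppose that $cn^{-r}\le\|Q_ig\|\le Cn^{-r}$. Then $\frac13cn^{-r}\le\|u\|\le3Cn^{-r}$ and $\rho_l\le2Cn^{-r}$. The last inequality shows that $l\to\infty$ as $n\to\infty$, uniformly in such $i$. It also gives $n\le(2C/\rho_l)^{1/r}\le m_l$ for large $n$. By (\ref{Bb}), (\ref{lac}) and (\ref{lip}),
$$
\pi_n(Q_ig)\ge\pi_n(u)-2\varepsilon_l .
$$
By {\sl i} the tails of $g$ form a consistent set. This contradicts {\sl ii}.

\medskip
\noindent{\sl Sufficiency.} Let $\Im=\bB^\tau_{p\infty}$ and $r\le\tau'/\nu$. We use $\chi^2$-tests that are switched off when some $b_j(f)$ appears to be large. Put $J_n=[(r/\tau')\log_2n]$. Since $\nu\ge2\tau'+1/2$,
\begin{equation}\label{J}
2^{\nu J_n}\le n,\qquad 2^{-\tau'J_n}\asymp n^{-r},\qquad 2^{J_n/2}\le n^{1-2r}.
\end{equation}
Draw independent standard normal $\zeta_k$ and put $y_k'=y_k+n^{-1/2}\zeta_k$, $y_k''=y_k-n^{-1/2}\zeta_k$. All these variables are independent, with laws $N(\theta_k,2/n)$.

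For $k$ in block $j$ put
$$
N=2^j,\quad x_k=N^{\tau+1/2}\theta_k,\quad \hat x_k=N^{\tau+1/2}y_k'',\quad \delta^2=2N^{2\tau+1}/n,\quad \omega_j^2=2N^\nu/n .
$$
Thus $\hat x_k$ has the law $N(x_k,\delta^2)$, and $b_j^p(f)=N^{-1}\sum_k|x_k|^p$ for finite $p$. We define a statistic $R_j$, a number $b$ and an exponent $\kappa$.
\begin{itemize}
\item If $p$ is finite and not even, $R_j=(N^{-1}\sum_k|\hat x_k|^p)^{1/p}$, $b=b_j(f)$ and $\kappa=1$.
\item If $p$ is even, $R_j=N^{-1}\sum_k\delta^pH_p(\hat x_k/\delta)$, $b=b_j(f)$ and $\kappa=p$.
\item If $p=\infty$, let $k$ be the index of block $j$ with $k\equiv n\pmod N$. Then $R_j=|\hat x_k|$, $b=|x_k|\le b_j(f)$ and $\kappa=1$.
\end{itemize}
In all three cases
\begin{equation}\label{est}
\E|R_j-b^\kappa|\le C\omega_j(b+\omega_j)^{\kappa-1}.
\end{equation}
In the first and third cases $\omega_j=\delta$, and (\ref{est}) follows from the triangle inequality. For even $p$ we use the identity
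$$
\delta^pH_p(x/\delta+\xi)=\sum_{i=0}^p\binom pi x^{p-i}\delta^iH_i(\xi)
$$
and the bound $\sum_k|x_k|^{2(p-i)}\le N^{\max\{1,\,2-2i/p\}}b^{2(p-i)}\le N^{2-i/p}b^{2(p-i)}$. They give $\E R_j=b^p$ and
$$
\mathbf{Var}\,R_j\le CN^{-2}\sum_{i=1}^p\delta^{2i}\sum_k|x_k|^{2(p-i)}\le C\sum_{i=1}^p\omega_j^{2i}b^{2(p-i)},
$$
which implies (\ref{est}).

Let $M\ge1$ be an integer. By (\ref{J}), $\sum_{j\le J_n+M}\omega_j$ is bounded uniformly in $n$. By (\ref{est}) and Markov's inequality there is $t_M$ such that the event
$$
E_{nM}=\Bigl\{\max_{j\le J_n+M}R_j\le t_M\Bigr\}
$$
has probability at least $1/2$ for all $n$ and all $f$ with $\|f\|_\Im\le M$.

To define $T_n$, draw $M$ with probabilities $2^{-M}$ and put $D=2^{J_n+M+1}$. On $E_{nM}$ put $T_n=F_D(\frac n2\sum_{k\le D}y_k'^2)$, where $F_D$ is the $\chi^2$ distribution function with $D$ degrees of freedom. Otherwise let $T_n$ be an independent uniform variable on $(0,1)$. The test that rejects for $T_n>1-\alpha$ has level $\alpha$. By independence of $y'$ and $y''$,
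\begin{equation}\label{pow}
\pi_n(f)=\sum_{M\ge1}2^{-M}\,\PP_f(E_{nM})\,\Delta_{nM}(f),
\end{equation}
where $\Delta_{nM}(f)\ge0$ is the power of the $\chi^2$-test minus $\alpha$.

We check {\sl i}. Let $\|f\|_\Im\le\gamma$ and $\|f\|\ge cn^{-r}$. For a sufficiently large fixed $M\ge\gamma$,
$$
\|Q_Df\|\le C\gamma D^{-\tau'}\le cn^{-r}/2 .
$$
The noncentrality parameter is then at least $\frac38c^2n^{1-2r}\ge c'\sqrt D$, by (\ref{J}). By the central limit theorem, $\Delta_{nM}(f)$ stays bounded away from zero, uniformly in $f$. Also $\PP_f(E_{nM})\ge1/2$, and the other terms of (\ref{pow}) are nonnegative. This proves {\sl i}.

We check {\sl ii}. Let $f\notin\Im$, and let $j$ run along a subsequence on which $b_j(f)\to\infty$. Put $u_j=Q_{2^j}f$ and $n^0_j=[\|u_j\|^{-1/r}]+1$. If $p=\infty$ and $2^j\le n_j^0$, choose $n\in[n_j^0,2n_j^0]$ congruent modulo $2^j$ to an index at which $|\theta_k|$ is maximal in block $j$. In all other cases take $n=n^0_j$. Then $n\to\infty$ and $\|u_j\|\asymp n^{-r}$.

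Fix $M$. If $j>J_n+M$, the first $D$ coefficients of $u_j$ vanish, and $\Delta_{nM}(u_j)=0$. Along the remaining $j$ the numbers $\omega_j$ are bounded. For large such $j$ we also have $2^j\le2^Mn^{1/\nu}\le n^0_j$ when $p=\infty$, because $\nu>1$. So in every case the number $b$ for the signal $u_j$ equals $b_j(f)$ and tends to infinity. By (\ref{est}), $R_j/b^\kappa\to1$ in probability, whence $\PP_{u_j}(E_{nM})\to0$.

Thus each term of (\ref{pow}) tends to zero at $u_j$, and $\pi_n(u_j)\to0$. This proves {\sl ii}. \qed

\subsection{Proof of the results of section 5}

{\sl Proof of Theorem \ref{t3}.} The upper limit in (\ref{dens}) does not increase with $B$. Suppose that, for some $f\in\Im$, it exceeds $\delta>0$ for all $B$. Put $\lambda_l=l$ and $B_l=2^{l+1}l$. We can choose $N_l\ge\max\{B_l^8,4N_{l-1}\}$ and sets $\Lambda_l\subset(N_l,2N_l]$ of at least $\delta N_l$ integers such that
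\begin{equation}\label{mark}
|\hat f(k)|\ge lB_lN_l^{-s-1/2},\qquad |k|\in\Lambda_l .
\end{equation}
Take $z_l$ from Lemma \ref{l1}(b) for $N_l$ and $\Lambda_l$. Then $\|z_l\|\ge\sqrt\delta\,N_l^{-s}$. Put $h=\sum_llz_l\in\LL$.

For $\mu\in\mathcal M$ define
$$
I=\{l:\ l\,\|z_l*\mu\|>N_l^{-s}\},\qquad u=f*\mu+\sum_{l\notin I}l\,z_l*\mu .
$$
The $l$-th term of the last sum has norm at most $N_l^{-s}$ and frequencies $N_l<|k|\le2N_l$. So this sum lies in a ball of $\B^s_{2\infty}$ that does not depend on $\mu$. Since $\B^s_{2\infty}\subset\Im$, all functions $u$ lie in one ball of $\Im$.

Let $l\in I$. For $|k|\in\Lambda_l$ we have $\hat u(k)=\hat f(k)\hat\mu(k)$ and $|\hat z_l(k)|\le N_l^{-s-1/2}$. By (\ref{mark}) and Parseval's identity,
$$
\|u\|\ge lB_l\,\|z_l*\mu\|\ge B_lN_l^{-s}.
$$
Since $(f+h)*\mu=u+\sum_{l\in I}l\,z_l*\mu$, Lemma \ref{l2}(a) shows that the set $\{(f+h)*\mu:\mu\in\mathcal M\}$ is consistent. By {\sl ii$'$} we have $f+h\in\Im$, and so $h\in\Im$.

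For $l\ge2$ we have $lz_l=h*(V_{2N_l}-V_{2N_{l-1}})$. Hence $\|lz_l\|_\Im\le6\|h\|_\Im$. By Lemma \ref{l2}(b) this contradicts {\sl i}. \qed

\medskip
\noindent{\sl Proof of Corollary \ref{c3}.} (a) Let a step function $f$ have jumps $a_m\ne0$ at distinct points $t_m$ of the circle. Then
$$
2\pi|k\hat f(k)|=\Bigl|\sum_ma_me^{-2\pi ikt_m}\Bigr| .
$$
The right-hand side is bounded. So for $r\le1/3$, that is for $s\le1/2$, we have $f\in\B^s_{2\infty}\subset\Im$.

The mean of its square over $N<k\le2N$ tends to $\sum_ma_m^2>0$. Hence $|\hat f(k)|\ge c/N$ for at least $cN$ of these $k$, when $N$ is large. For $s>1/2$ this violates (\ref{dens}), so $f\notin\Im$.

(b) Let $\psi$ be the Meyer wavelet, $\psi_{jm}$ the periodized wavelets, and $\theta_{jm}$ the coefficients of $f$. Suppose that $f\notin\B^s_{2\infty}$. Then $A_j^2=2^{2js}\sum_m\theta_{jm}^2\to\infty$ along a subsequence.

Choose $0<a<b\le2a$ such that $|\hat\psi|\ge c$ on $[a,b]$. Put $N=[a2^j]$, and let $\Lambda_j$ be the set of $k\in(N,2N]$ with $a\le k2^{-j}\le b$. For large $j$ it has at least $cN$ elements.

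Let $f_\epsilon$ be obtained from $f$ by independent uniform changes of signs. Since $|\hat\psi_{jm}(k)|=2^{-j/2}|\hat\psi(k2^{-j})|$,
$$
\E|\hat f_\epsilon(k)|^2\ge cA_j^2N^{-2s-1},\qquad k\in\Lambda_j .
$$
The fourth moment of a Rademacher sum is at most three times the square of its second moment. By the Paley--Zygmund inequality, each $k\in\Lambda_j$ therefore satisfies $|\hat f_\epsilon(k)|\ge c'A_jN^{-s-1/2}$ with probability at least $1/12$. So with probability at least $1/24$ this inequality holds on a proportion at least $1/24$ of $\Lambda_j$.

By Fatou's lemma there are signs for which this happens for infinitely many $j$ of the subsequence. For these signs $f_\epsilon$ violates (\ref{dens}), although $f_\epsilon\in\Im$. This contradiction proves (b). \qed

\end{document}
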